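# TWO PROJECTIONS AND A RIGHT TRIANGLE: A SHORT PROOF OF OPERATOR-RELATIVE ENERGY DECAY IN HYPERGRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that a nonlinear two-stage hypergraph layer multiplies the *operator-relative energy* by at most $\lambda_2^2\|\Theta_1\|_2^2\|\Theta_2\|_2^2$. Their proof alternates between spectral and pairwise formulas for two energies, one on nodes and one on hyperedges. This note gives a geometric proof that uses none of these formulas. When features are viewed as functions on incidences, the two aggregation stages become orthogonal projections, and the energy becomes the squared distance to a subspace. The theorem then follows from two applications of one lemma, whose proof computes the altitude of a right triangle. The same picture gives a short proof of the companion theorem that initial residuals keep the limiting energy positive. Both theorems retain their original hypotheses and constants.

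## 1 INTRODUCTION

A hypergraph neural network sends features from nodes to hyperedges and back, applying a learned linear map and an activation after each stage. Over many layers this can erase the differences between nodes, an effect called *over-smoothing*. Anonymous (2026) measures the effect with an energy adapted to the propagation operator. The main theorem of that paper, its Theorem 4.4, bounds the change in this energy across a layer and deduces exponential decay. Its Theorem 4.6 shows that initial residuals and identity mappings (II) prevent the decay.

The difficulty in the decay theorem is that its ingredients favor different coordinates. Aggregation is simple in an eigenbasis, whereas an activation is simple row by row. Because an activation sits between the two stages, the original proof needs both descriptions on both sides of the hypergraph. Two questions follow: *(1) Is there one description of the energy in which aggregation and activation are both easy to bound? (2) Can a single estimate handle both stages?*

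The answer to both is yes. Among functions on incident pairs $(v,e)$, consider the subspace of those depending only on $v$ and the subspace of those depending only on $e$. Aggregation projects from one subspace onto the other, and the energy is the squared length of the step from nodes to hyperedges. Successive steps shorten according to the angle between the subspaces. Activations map each subspace into itself, so they cost only their Lipschitz constant.

The note makes three contributions. First, it translates the layer and its energy into this geometry (Proposition 4.2). Second, it derives the decay theorem from one elementary estimate (Lemma 4.3 and Theorem 4.4). Third, it proves the II theorem without a reference trajectory or a recursion on eigenmodes (Theorem 4.6). The two theorems belong to Anonymous (2026) and keep their original numbers.

## 2 RELATED WORK

**Proofs of over-smoothing.** Oono & Suzuki (2019) contract the distance to the collapse subspace for ReLU graph networks. That distance is comparable to the energy only up to spectral constants, so converting their bound loses the exact one-layer factor. Cai & Wang (2020) bound the Dirichlet energy itself, using an eigenbasis for propagation and a pairwise formula for activations. The use of positive homogeneity below is taken from them. Chen et al. (2022) carry their argument to single-stage hypergraph convolution. Anonymous (2026) extends it to two stages, which is the only earlier proof of the full theorem that I know. Roth (2024) simplifies the theory through power iteration, for linear layers.

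**Incidences and alternating projections.** Yang et al. (2020) place features on incident pairs. For mean aggregation, Wang et al. (2023) obtain a node energy by minimizing over hyperedge features. Zhou et al. (2026) factor the normalized Laplacian through deviations from hyperedge means on the incidence space. The energy identity in Proposition 4.2 is a weighted version of these observations.

Alternating projections go back to von Neumann (1950), and their rate is governed by the angle between the subspaces (Aronszajn, 1950; Kayalar & Weinert, 1988). Alternating conditional means are analyzed this way in the study of Gibbs samplers (Liu et al., 1994; Diaconis et al., 2010). The linear case of Lemma 4.3 belongs to this classical theory. What this note adds is the observation that the same geometry accommodates the whole nonlinear layer.

**Initial residuals and identity mapping (II).** The II update is due to Chen et al. (2020), and its limit below is the personalized PageRank filter of Klicpera et al. (2019). Scholkemper et al. (2025) and Navuluru et al. (2026) show that initial residuals prevent collapse in linear graph networks. The convergence step below is the standard argument for a contraction perturbed by vanishing errors (see Ortega & Rheinboldt, 1966).

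## 3 PROBLEM FORMULATION

Fix a connected hypergraph with $n\ge2$ nodes and $m$ nonempty hyperedges. Node features $X\in\mathbb R^{n\times h}$ have rows $x_v$, and hyperedge features $Z\in\mathbb R^{m\times h}$ have rows $z_e$. Throughout, the aggregation matrices have a *shared-incidence factorization*

$$A_{ev}=a_eG_{ve}c_v,\qquad B_{ve}=b_vG_{ve}f_e. \tag{1}$$

Here $a,b,c,f$ are positive vectors, and $G_{ve}$ is positive for $v\in e$ and zero otherwise. A layer is

$$Z^{(l)}=\phi_E\big(AX^{(l)}\Theta_1^{(l)}\big),\qquad X^{(l+1)}=\phi_V\big(BZ^{(l)}\Theta_2^{(l)}\big), \tag{2}$$

where $\Theta_i^{(l)}\in\mathbb R^{h\times h}$. The activations $\phi_E,\phi_V:\mathbb R^h\to\mathbb R^h$ act on each row and are 1-Lipschitz in the Euclidean norm.

**The operator and its energy.** The matrix $P=BA$ is nonnegative and irreducible. By the Perron–Frobenius theorem, its spectral radius $\lambda_1>0$ has positive right and left eigenvectors, each unique up to scale. Let $\psi$ be the right one, and write $\psi_e=(A\psi)_e>0$ for a hyperedge $e$.

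Put $\pi_v=c_v/b_v$ and $\Pi=\operatorname{diag}(\pi)$. Then $(\Pi P)_{uv}=\sum_e a_ef_e(c_uG_{ue})(c_vG_{ve})$ is a Gram matrix. Hence $P$ is self-adjoint in the $\pi$-weighted inner product, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. The operator-relative energy is

$$\mathcal E_P(X)=\operatorname{tr}\big(X^\top\Pi(I-P/\lambda_1)X\big). \tag{3}$$

Anonymous (2026) defines the weights as the ratio of the left and right Perron vectors. Since $\Pi\psi$ is a left Perron vector, this gives (3) up to a positive factor, which affects neither theorem.

The only further spectral fact needed is Rayleigh's inequality: if $w^\top\Pi\psi=0$, then $w^\top\Pi Pw\le\lambda_2\,w^\top\Pi w$.

**A motivating example.** Take the hyperedges $e=\{1,2\}$ and $e'=\{2,3\}$ with mean aggregation, so that $\lambda_1=1$ and $\lambda_2=1/2$. List the signal $X=(2,0,-2)^\top$ on the incidences $(1,e),(2,e),(2,e'),(3,e')$. Averaging alternately within hyperedges and within nodes gives

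$$(2,0,0,-2)\to(1,1,-1,-1)\to(1,0,0,-1)\to(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12).$$

Each arrow is an orthogonal projection in $\mathbb R^4$. The squared step lengths are $4,2,1$, and the first and third are $\mathcal E_P(X)$ and $\mathcal E_P(PX)$. With suitable weights, every pair (1) admits such a description.

## 4 MAIN RESULTS

This section states the results. Appendix A contains the complete proofs.

**Definition 4.1 (Incidence lift).** On functions from $\{(v,e):v\in e\}$ to $\mathbb R^h$, use the inner product

$$\langle u,w\rangle=\sum_{(v,e)}\mu_{ve}\,u(v,e)\cdot w(v,e),\qquad \mu_{ve}=\psi_vc_vG_{ve}f_e\psi_e/\lambda_1.$$

Let $S_V$ be the subspace of functions depending only on $v$, and $S_E$ the subspace of those depending only on $e$. Let $p_V,p_E$ be the orthogonal projections onto them. The *lifts* of $X$ and $Z$ are

$$\widehat X(v,e)=x_v/\psi_v,\qquad \widehat Z(v,e)=z_e/\psi_e.$$

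Lifting identifies node features with $S_V$ and hyperedge features with $S_E$. Call a function *centered* if it is orthogonal to all constant functions, and set $\rho=\sqrt{\lambda_2/\lambda_1}\le1$.

**Proposition 4.2.** *For all $X$ and $Z$,*

$$\widehat{AX}=p_E\widehat X,\qquad \widehat{BZ}=\lambda_1p_V\widehat Z,\qquad \mathcal E_P(X)=\operatorname{dist}(\widehat X,S_E)^2. \tag{4}$$

*For centered $x\in S_V$ and $z\in S_E$,*

$$\langle x,z\rangle\le\rho\,\|x\|\,\|z\|. \tag{5}$$

Inequality (5) bounds an angle, so it is symmetric in the two subspaces. One lemma therefore covers both stages.

**Lemma 4.3.** *Let $S,T$ be $S_V,S_E$ in either order. Let $u\in S$, let $u'$ be its projection onto $T$, and let $g:\mathbb R^h\to\mathbb R^h$ be $K$-Lipschitz. Then*

$$\operatorname{dist}(g\circ u',S)\le K\rho\,\operatorname{dist}(u,T).$$

Applying the lemma once in each direction yields the main theorem.

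**Theorem 4.4 (Energy decay; Anonymous, 2026).** *In (2), suppose that $\phi_V$ is positively homogeneous or $\psi$ is constant, and that $\phi_E$ is positively homogeneous or $A\psi$ is constant. Then*

$$\mathcal E_P(X^{(l+1)})\le\lambda_2^2\,\|\Theta_1^{(l)}\|_2^2\,\|\Theta_2^{(l)}\|_2^2\;\mathcal E_P(X^{(l)}).$$

*In particular, $\mathcal E_P(X^{(l)})\to0$ exponentially whenever $\lambda_2\sup_l\big(\|\Theta_1^{(l)}\|_2\|\Theta_2^{(l)}\|_2\big)<1$.*

**Remark 4.5.** The constant is sharp. Equality holds when the activations and channel maps are identities and every column of $X^{(l)}$ is a $\lambda_2$-eigenvector of $P$.

The companion theorem concerns the II layer

$$X^{(l+1)}=F_l(X^{(l)}),\qquad F_l(X)=\phi_V\Big(\big[(1-\alpha)B\,\phi_E(AXM_{E,l})+\alpha X^{(0)}\big]M_{V,l}\Big). \tag{6}$$

Here $0<\alpha<1$ and $M_{s,l}=(1-\beta_l)I+\beta_l\Theta_s^{(l)}$ for $s\in\{E,V\}$, with $\beta_l=\log(1+\lambda/(l+1))$ for a fixed $\lambda>0$.

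**Theorem 4.6 (Energy floor; Anonymous, 2026).** *In (6), let $\lambda_1\le1$ and let the matrices $\Theta_s^{(l)}$ be uniformly bounded. Suppose that both activations are the identity, or that $X^{(0)}\ge0$ and both activations fix all nonnegative vectors. Then $X^{(l)}$ converges to $X^\star=\alpha(I-(1-\alpha)P)^{-1}X^{(0)}$, and*

$$\alpha^2\mathcal E_P(X^{(0)})\le\mathcal E_P(X^\star)\le\mathcal E_P(X^{(0)}).$$

## 5 DISCUSSION AND FUTURE WORK

The simplification comes from measuring the distance to the *other* subspace. This distance gives the energy exactly, and both kinds of operation in a layer act on it directly. The price is Proposition 4.2, a computation of weighted means that takes the place of the pairwise formulas. Table 1 compares the remaining steps.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Form of the energy | Spectral and pairwise formulas, for both $BA$ and $AB$ | A distance |
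| Hyperedge side | Self-adjointness, Perron vector and spectrum of $AB$ | Exchange $S$ and $T$ |
| Aggregation | Two eigenbasis expansions | One right triangle |
| Channel maps and activations | Separate estimates for each | $g$ maps each subspace into itself |
| Convergence under II | Reference trajectory and two-stage error recursion | Contraction toward $X^\star$ |
| Energy floor | Induction on the gain of each eigenmode | Triangle inequality |

Table 1. Ingredients of the two proofs.

The two proofs pass through the same intermediate quantity, since $\lambda_1\operatorname{dist}(\widehat Z,S_V)^2$ is the hyperedge energy of Anonymous (2026). Here no formula for it is needed. That paper's finite-depth bounds for II and its experiments are not revisited.

Like the original, this argument requires fixed aggregation. Under attention, the weights and the lifts can change with the layer. A natural next step is to control how far these changes move the distance in (4).

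## APPENDIX

## A PROOFS OF THE MAIN RESULTS

The first three proofs together establish the decay theorem. The fourth establishes the energy floor.

***Proof of Proposition 4.2.*** The projections $p_E$ and $p_V$ take $\mu$-weighted means with $e$ fixed and with $v$ fixed, respectively. By (1), for fixed $e$ the weights $\mu_{ve}$ are proportional to $A_{ev}\psi_v$, which sum to $\psi_e$. For fixed $v$ they are proportional to $B_{ve}\psi_e$, which sum to $\lambda_1\psi_v$. Hence

$$(p_E\widehat X)(v,e)=\frac{(AX)_e}{\psi_e},\qquad (p_V\widehat Z)(v,e)=\frac{(BZ)_v}{\lambda_1\psi_v}.$$

These are the first two identities in (4).

Since $\sum_e\mu_{ve}=\pi_v\psi_v^2$, node features satisfy $\langle\widehat X,\widehat Y\rangle=\operatorname{tr}(X^\top\Pi Y)$. For $x=\widehat X$ this gives

$$\operatorname{tr}(X^\top\Pi PX)/\lambda_1=\langle x,p_Vp_Ex\rangle=\|p_Ex\|^2.$$

Thus $\mathcal E_P(X)=\|x\|^2-\|p_Ex\|^2=\operatorname{dist}(x,S_E)^2$.

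If $x$ is centered, then $X^\top\Pi\psi=0$, and Rayleigh's inequality on each column gives $\|p_Ex\|\le\rho\|x\|$. For $z\in S_E$ it follows that $\langle x,z\rangle=\langle p_Ex,z\rangle\le\rho\|x\|\|z\|$. □

***Proof of Lemma 4.3.*** For every $w\in S$ we have $g\circ w\in S$ and $\|g\circ u'-g\circ w\|\le K\|u'-w\|$. So $\operatorname{dist}(g\circ u',S)\le K\operatorname{dist}(u',S)$, and it suffices to show

$$\operatorname{dist}(u',S)\le\rho\,\|u-u'\|.$$

Constants lie in $S\cap T$, so subtracting a constant from $u$ changes neither side. We may therefore take $u$ centered. Then $u'$ is centered too, because $u-u'\perp T$. The case $u'=0$ is trivial. Otherwise put $\kappa=\|u'\|/\|u\|$. By (5), $\|u'\|^2=\langle u,u'\rangle\le\rho\|u\|\|u'\|$, so $\kappa\le\rho$.

The triangle $0,u',u$ has a right angle at $u'$, and its hypotenuse lies in $S$. Comparing $u'$ with the foot $\kappa^2u$ of the altitude gives

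$$\operatorname{dist}(u',S)^2\le\|u'-\kappa^2u\|^2=(1-\kappa^2)\|u'\|^2=\kappa^2\big(\|u\|^2-\|u'\|^2\big)=\kappa^2\|u-u'\|^2.\qquad\square$$

***Proof of Theorem 4.4.*** Let $s_E=1$ if $\phi_E$ is positively homogeneous, and otherwise let $s_E$ be the common value of the $\psi_e$. In both cases $\phi_E(\psi_ey)/\psi_e=\phi_E(s_Ey)/s_E$ for every hyperedge $e$ and row vector $y$. Define $s_V$ likewise. By (4), the layer reads

$$\widehat Z^{(l)}=g_E\circ\big(p_E\widehat X^{(l)}\big),\qquad \widehat X^{(l+1)}=g_V\circ\big(p_V\widehat Z^{(l)}\big),$$

where $g_E(y)=\phi_E(s_Ey\Theta_1^{(l)})/s_E$ and $g_V(y)=\phi_V(s_V\lambda_1y\Theta_2^{(l)})/s_V$. These maps have Lipschitz constants at most $\|\Theta_1^{(l)}\|_2$ and $\lambda_1\|\Theta_2^{(l)}\|_2$. Two applications of Lemma 4.3 give

$$\begin{aligned}\operatorname{dist}(\widehat X^{(l+1)},S_E)&\le\lambda_1\rho\,\|\Theta_2^{(l)}\|_2\operatorname{dist}(\widehat Z^{(l)},S_V)\\&\le\lambda_1\rho^2\,\|\Theta_2^{(l)}\|_2\|\Theta_1^{(l)}\|_2\operatorname{dist}(\widehat X^{(l)},S_E).\end{aligned}$$

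Since $\lambda_1\rho^2=\lambda_2$, squaring gives the stated inequality. Iterating it gives the exponential decay. □

***Proof of Theorem 4.6.*** Put $t=(1-\alpha)\lambda_1\le1-\alpha$. Since $t<1$, the matrix $X^\star=\alpha\sum_{k\ge0}(1-\alpha)^kP^kX^{(0)}$ is well defined, and

$$X^\star=(1-\alpha)PX^\star+\alpha X^{(0)}. \tag{7}$$

*Convergence.* If $X^{(0)}\ge0$, then $X^\star\ge0$ and $AX^\star\ge0$. So under either hypothesis, $\phi_E$ fixes $AX^\star$ and $\phi_V$ fixes $X^\star$. The weights are bounded and $\beta_l\to0$, so $M_{s,l}\to I$. Continuity and (7) then give $F_l(X^\star)\to X^\star$.

Measure each feature matrix by the norm of its lift. The square of this norm is a weighted sum of squared row norms. Hence the activations are 1-Lipschitz, and right multiplication by $M$ is $\|M\|_2$-Lipschitz. By (4), $A$ and $B$ have norms at most $1$ and $\lambda_1$. Therefore $F_l$ has Lipschitz constant at most $t\|M_{E,l}\|_2\|M_{V,l}\|_2$, which tends to $t$.

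Fix $q\in(t,1)$ and $\varepsilon>0$, and let $\delta_l=\|X^{(l)}-X^\star\|$. For all large $l$,

$$\delta_{l+1}\le q\delta_l+\|F_l(X^\star)-X^\star\|\le q\delta_l+(1-q)\varepsilon.$$

Thus $\delta_{l+1}-\varepsilon\le q(\delta_l-\varepsilon)$, so $\limsup_l\delta_l\le\varepsilon$. As $\varepsilon$ was arbitrary, $X^{(l)}\to X^\star$.

*Energy bounds.* Let $x$ be the lift of $X^\star$, let $y=p_Vp_Ex$, and let $d$ be the seminorm $\operatorname{dist}(\cdot,S_E)$. Two applications of Lemma 4.3 with $g$ the identity give $d(y)\le\rho^2d(x)\le d(x)$. Also,

$$d(x-y)\le\|x-y\|=\|p_V(x-p_Ex)\|\le d(x).$$

By the triangle inequality,

$$\alpha\,d(x)\le d(x)-t\,d(y)\le d(x-ty)\le(1-t)\,d(x)+t\,d(x-y)\le d(x).$$

By (4) and (7), $x-ty$ is the lift of $\alpha X^{(0)}$. Squaring therefore gives $\alpha^2\mathcal E_P(X^\star)\le\alpha^2\mathcal E_P(X^{(0)})\le\mathcal E_P(X^\star)$, which contains both claimed bounds. □
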